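\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[numbers]{natbib}
\usepackage{amsmath, amsthm, amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}

\title{Online PCA Without Extra Dimensions:\\ The Competitive Ratio Is $\Theta(\log k)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An online PCA algorithm must commit to a low-dimensional embedding of each vector before it sees the next one. Known algorithms compete with the best rank-$k$ approximation by using more than $k$ coordinates. We determine what can be done with exactly $k$. A randomized algorithm has squared error $O(\log k)$ times the offline optimum on every stream, and no algorithm has a ratio below $\ln k$. The optimal deterministic ratio is $\Theta(k)$. Both results extend, with lower bounds that match up to constants, to every output dimension $\ell\geq k$.
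\end{abstract}

\section{Introduction}

Principal component analysis is a standard way to compress data before learning from it. In the online version, introduced by \citet{bgkl}, vectors $x_1,x_2,\ldots\in\R^d$ arrive one at a time, and each must at once be given a code $y_t\in\R^\ell$ that is never revised. The codes are judged by
\[
\ALG=\min_{\Phi\in\R^{d\times\ell},\ \Phi^\top\Phi=I}\ \sum_{t}\|x_t-\Phi y_t\|^2 .
\]
The decoder $\Phi$ is an isometry, so a small error means that the codes reproduce the geometry of the data. The benchmark is $\OPT_k$, the error of offline PCA with $k$ coordinates.

Earlier work pays for being online with extra coordinates. \citet{bgkl} obtain error $\OPT_k+\varepsilon\sum_t\|x_t\|^2$ with $\ell=k\cdot\mathrm{poly}(1/\varepsilon)$, and \citet{kl} prove bounds of a similar kind in spectral norm. Error $(1+\varepsilon)\OPT_k$ is achieved in \cite{blvz,bdm} with $\ell$ of order $k/\varepsilon^2$ times a factor polylogarithmic in the length and the condition number of the stream. These results leave open the case $\ell=k$, in which the online and offline algorithms solve the same problem. We know of no published bound on $\ALG/\OPT_k$ in this case. The closest result allows an arbitrary linear decoder: a Gaussian sketch with $\ell\geq k+2$ then has expected ratio at most $1+k/(\ell-k-1)$ \cite[proof of Theorem~10.5]{hmt}. This is of order $k$ when $\ell-k$ is bounded. Projecting on $k$ selected data points cannot beat the ratio $k+1$, even offline \cite{drvw}.

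We prove that the optimal ratio for $\ell=k$ is $\Theta(\log k)$ with randomization and $\Theta(k)$ without it. The upper bounds hold for isometric decoders, and the lower bounds for all linear ones. The answer has the same form as for paging, where a cache of size $\ell$ competes with one of size $k$ \cite{st,fiat,young}.

The main difference from paging is that the directions to be evicted do not belong to a fixed basis, since the eigenvectors of the covariance matrix rotate. In Section~\ref{sec:proof} we sample these directions using the $p$-th power of an inverse covariance matrix, with $p$ of order $\log k$, and we use the trace of that power as a potential. Arbitrary powers of inverse covariance matrices are treated by \citet{cva}, and Lemma~\ref{lem:trace} uses their technique of comparing two such matrices in the eigenbasis of the later one. Sampling eigenvectors with capped probabilities is due to \citet{wk}, who study the different problem of predicting a subspace with small regret.

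\section{Setting and problem}

Fix integers $1\leq k\leq\ell<d$ and put
\[
r=\ell+1-k,\qquad \kappa=\frac{\ell+1}{\ell+1-k},
\]
so that $\kappa=k+1$ when $\ell=k$. The stream $x_1,\ldots,x_n\in\R^d$ is arbitrary, but it does not depend on the random choices of the algorithm. Let $V_t=\sum_{s\leq t}x_sx_s^\top$, with eigenvalues $\lambda_1(t)\geq\dots\geq\lambda_d(t)$, and let
\[
\OPT_k(t)=\sum_{i>k}\lambda_i(t),\qquad \OPT_k=\OPT_k(n).
\]
An algorithm has \emph{ratio} $\rho$ if $\E[\ALG]\leq\rho\,\OPT_k$ for every stream.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|v\|_Q^2=v^\top Qv$, and $P_{\cU}$ for the orthogonal projector on a subspace $\cU$. The \emph{compression} of $Q$ to $\cU$ is $P_\cU QP_\cU$, viewed as an operator on $\cU$. For a symmetric matrix $A$, $\tr A_+$ is the sum of its positive eigenvalues. We often use Weyl's monotonicity principle: if $A\preceq B$, then $\lambda_i(A)\leq\lambda_i(B)$ for all $i$. Algorithms use real arithmetic and exact eigendecompositions.

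It is more convenient to work with covariance matrices than with codes. Call symmetric matrices $R_0=0,R_1,\ldots,R_n$ a \emph{residual sequence} if $R_t$ is chosen before $x_{t+1}$ is revealed and $\rank(V_t-R_t)\leq\ell$. Its \emph{cost} is
\[
\Gamma=\sum_{t=1}^n\tr(R_t-R_{t-1})_+ .
\]
By the next lemma, it is enough to find a residual sequence of small cost.

\begin{lemma}\label{lem:reduction}
Any residual sequence can be turned, online and deterministically, into codes $y_t\in\R^\ell$ with $\ALG\leq6\Gamma$.
\end{lemma}

\begin{proof}
Let $S_t=V_t-R_t$. Take any isometry $\Phi_0\in\R^{d\times\ell}$. At time $t$, choose an isometry $\Phi_t\in\R^{d\times\ell}$ whose range contains that of $S_t$. By the polar decomposition, we may multiply $\Phi_t$ on the right by an orthogonal matrix so that $G_t=\Phi_{t-1}^\top\Phi_t$ is symmetric positive semidefinite. Output
\[
y_t=T_t^\top x_t,\qquad\text{where}\quad T_t=(\Phi_{t-1}+\Phi_t)(I+G_t)^{-1}.
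\]
Then $T_t^\top T_t=2(I+G_t)^{-1}\preceq2I$. For $j\in\{t-1,t\}$ we have $\Phi_j^\top T_t=I$, and hence $S_jT_t=S_j\Phi_j\Phi_j^\top T_t=S_j\Phi_j$.

Put $E_t=I-\Phi_nT_t^\top$ and $W_j=(I-\Phi_n\Phi_j^\top)S_j(I-\Phi_n\Phi_j^\top)^\top$. The last identity gives $E_tS_jE_t^\top=W_j$ for $j\in\{t-1,t\}$. Since $x_t-\Phi_ny_t=E_tx_t$ and $x_tx_t^\top=S_t-S_{t-1}+R_t-R_{t-1}$, we get
\[
\|x_t-\Phi_ny_t\|^2=\tr W_t-\tr W_{t-1}+\tr\big(E_t(R_t-R_{t-1})E_t^\top\big).
\]
The last term is at most $\|E_t\|^2\tr(R_t-R_{t-1})_+$, and $\|E_t\|^2\leq(1+\sqrt2)^2<6$. Sum over $t$ and use $W_0=W_n=0$.
\end{proof}

\subsection{Main result}

Both algorithms below receive only $\ell$. They need no bound on the length, the norms or the condition number of the stream.

\begin{proposition}[Competitive ratio of online PCA]\label{prop:main}
There is an absolute constant $C$ with the following property. For every $\ell<d$, there are a deterministic and a randomized online algorithm, with codes in $\R^\ell$, such that for every stream, every $1\leq k\leq\ell$ and every $\delta\in(0,1)$,
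\begin{align*}
&\text{deterministic:} & \ALG&\leq6\kappa\,\OPT_k,\\
&\text{randomized:} & \E[\ALG]&\leq C\ln(1+\kappa)\,\OPT_k,\\
&\text{randomized, with probability}\geq1-\delta: & \ALG&\leq C\ln\Big(\frac{1+\kappa}{\delta}\Big)\OPT_k .
\end{align*}
Both store $O(d\ell)$ real numbers and use expected polynomial time per vector.
\end{proposition}

In particular, $k$ coordinates give ratio $O(\log(k+1))$, and $(1+\alpha)k$ coordinates give ratio $O(\log(2+1/\alpha))$. We prove the proposition in Section~\ref{sec:proof}, using lemmas collected in Section~\ref{sec:technical}.

\subsection{Discussion on the optimality of the competitive ratios}

Both ratios are optimal up to a constant factor, for all $k$ and $\ell$. The proof adapts the elimination argument behind the harmonic lower bounds for uniform task systems and paging \cite{bls,fiat}. It applies to arbitrary codes, which need not be linear in the data.

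\begin{lemma}\label{lem:lower}
Let $d\geq\ell+r$, and allow the decoder to be any linear map. The ratio of every randomized algorithm is at least
\[
\frac{r}{2r-1}\Big(1+\sum_{i=2r}^{\ell+r}\frac1i\Big)\geq\frac12\ln(1+\kappa),
\]
and that of every deterministic algorithm is at least $\frac{\ell+1}{2r-1}\geq\frac\kappa2$. For $\ell=k$ these bounds equal $1+\frac12+\dots+\frac1{k+1}$ and $k+1$.
\end{lemma}

\begin{proof}
We use only $\ell+r$ coordinates, so assume $d=\ell+r$. The stream is $e_1,\ldots,e_d$ followed by $Mu_1,\ldots,Mu_k$, where $u_1,\ldots,u_k$ are orthonormal and $M$ is large. Thus $\OPT_k=d-k=2r-1$.

Let $X_j$ and $Y_j$ have as columns the first $d+j$ inputs and codes, and let $\Pi_j$ be the projector on the row space of $Y_j$. Put $Z_j=X_j(I-\Pi_j)X_j^\top$. Since $v^\top Z_jv=\min_a\|X_j^\top v-Y_j^\top a\|^2$, we have $0\preceq Z_0\preceq\dots\preceq Z_k$. The error of the best linear decoder is $L=\tr Z_k$. If $P_j$ is the projector on $\{u_1,\ldots,u_j\}^\perp$, then
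\begin{equation}\label{eq:L}
L\geq\tr(P_kZ_k)+\sum_{j=0}^{k-1}u_{j+1}^\top Z_ju_{j+1}.
\end{equation}

Write $V=X_jX_j^\top=I+M^2(I-P_j)$. The matrix $V-Z_j$ has rank at most $\ell=d-r$. So $1$ is an eigenvalue of $V^{-1/2}Z_jV^{-1/2}$ with multiplicity at least $r$. The same is true of the left-hand side of
\[
Z_j^{1/2}V^{-1}Z_j^{1/2}\preceq Z_j^{1/2}P_jZ_j^{1/2}+Z_j/M^2 .
\]
Taking traces and operator norms gives
\begin{equation}\label{eq:survivors}
\tr(P_jZ_j)\geq r-L/M^2,\qquad\|P_jZ_jP_j\|\geq1-L/M^2 .
\end{equation}

Against a deterministic algorithm, let $u_{j+1}$ maximize $u^\top Z_ju$ over unit vectors in the range of $P_j$. By \eqref{eq:L} and \eqref{eq:survivors}, $L\geq k+r-(k+1)L/M^2$. Let $M\to\infty$ and recall that $k+r=\ell+1$.

Against a randomized algorithm, draw $u_1,\ldots,u_k$ in advance, uniformly without replacement from $\{e_1,\ldots,e_d\}$. Given $u_1,\ldots,u_j$ and $Z_j$, the expectation of $u_{j+1}^\top Z_ju_{j+1}$ is $\tr(P_jZ_j)/(d-j)$. Therefore
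\[
\E L\geq\Big(r-\frac{\E L}{M^2}\Big)\Big(1+\sum_{i=2r}^{d}\frac1i\Big),
\]
and we again let $M\to\infty$. Finally, the sum is at least $\ln\frac{d+1}{2r}=\ln\frac{1+\kappa}2$.
\end{proof}

\section{Proof of Proposition~\ref{prop:main}}\label{sec:proof}

\begin{proof}[Proof of the deterministic bound]
We use the Frequent Directions sketch \cite{glpw} and recall its analysis. Start from $S_0=0$. Let $\sigma_t$ be the $(\ell+1)$-th largest eigenvalue of $S_{t-1}+x_tx_t^\top$, and obtain $S_t$ from this matrix by subtracting $\sigma_t$ from its $\ell+1$ largest eigenvalues. Then $S_t\succeq0$ has rank at most $\ell$.

The increments of $R_t=V_t-S_t$ are $\sigma_t$ times projectors of rank $\ell+1$. So $\Gamma=\tr R_n$ and $\|R_n\|\leq\Gamma/(\ell+1)$. As $R_n\preceq V_n$,
\[
\Gamma\leq k\|R_n\|+\OPT_k\leq\frac{k\,\Gamma}{\ell+1}+\OPT_k .
\]
Hence $\Gamma\leq\kappa\,\OPT_k$, and Lemma~\ref{lem:reduction} concludes. We only store a factorization of $S_t$ and the matrices $\Phi_{t-1},\Phi_t$, which takes $O(d\ell)$ numbers.
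\end{proof}

\begin{proof}[Proof of the randomized bounds]
We first give an algorithm that stores $V_t$, and reduce its memory at the end.

\medskip\noindent\emph{Budgets.}
A \emph{budget} is a matrix $D\succeq0$. It is \emph{valid} at time $t$ if $V_t-D$ has at most $\ell$ positive eigenvalues. Starting from $D_0=0$, the algorithm chooses at each time a valid budget $D_t$, and then a residual with
\begin{equation}\label{eq:invariant}
0\preceq R_t\preceq D_t,\qquad R_t\preceq V_t,\qquad\rank(V_t-R_t)\leq\ell .
\end{equation}
To find it, put $R^\circ=R_{t-1}$ if $D_t=D_{t-1}$, and $R^\circ=0$ otherwise. Apply Lemma~\ref{lem:min} to $V_t-R^\circ$ and $D_t-R^\circ$, and add the resulting matrix to $R^\circ$. This gives \eqref{eq:invariant}, and it gives $R_t\succeq R_{t-1}$ whenever the budget does not change.

\medskip\noindent\emph{Epochs.}
The quantity
\[
\theta_t=\max\big\{\lambda_{\ell+1}(t),\ \OPT_\ell(t)/\ell\big\}
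\]
is nondecreasing in $t$. While $\theta_t=0$ we take $D_t=0$, at no cost. For $\Delta\in\{2^j:j\in\mathbb Z\}$, \emph{epoch} $\Delta$ is the interval of times at which $\Delta/2<\theta_t\leq\Delta$. Consider a nonempty epoch, with first time $t_0$ and last time $t_\Delta$. We have $\tr(R_{t_0}-R_{t_0-1})_+\leq\tr R_{t_0}$, and $\tr A_+=\tr A+\tr(-A)_+$ for symmetric $A$. So the contribution $\Gamma_\Delta$ of this epoch to $\Gamma$ satisfies
\begin{equation}\label{eq:epoch}
\Gamma_\Delta\leq\tr R_{t_\Delta}+\sum_{t_0<t\leq t_\Delta:\ D_t\neq D_{t-1}}\tr(R_{t-1}-R_t)_+ .
\end{equation}

Suppose first that $\lambda_{\ell+1}(t_0)\leq\Delta/2$. Then $\OPT_\ell(t_0)>\ell\Delta/2$. We use the valid budget $\Delta I$ throughout the epoch. By \eqref{eq:invariant}, $\lambda_i(R_t)\leq\min\{\Delta,\lambda_i(t)\}$, and so
\begin{equation}\label{eq:easy}
\Gamma_\Delta\leq\ell\Delta+\OPT_\ell(t_\Delta)\leq3\,\OPT_\ell(t_\Delta).
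\end{equation}

Suppose now that $\lambda_{\ell+1}(t_0)>\Delta/2$. Let $\cF$ be the span of $\ell$ leading eigenvectors of $V_{t_0}$, so that $V_t\succeq\frac\Delta2P_\cF$ throughout the epoch. We use budgets of the form
\[
D_t=256\,\Delta\,P_{\cF^\perp+\cH_t},\qquad\cH_t\subseteq\cF .
\]
Thus $\cH_t$ consists of the leading directions that we are prepared to discard. To choose it, let $\eta=2^{-11}$ and
\[
Q_t=(I+V_t/\Delta)^{-1},\qquad m_t=\#\{i>\ell:\lambda_i(t)>\eta\Delta\}\geq1 .
\]
For $m=1,2,4,\ldots$, \emph{stage} $m$ is the interval of times in the epoch at which $m/2<m_t\leq m$. In each nonempty stage, we obtain $\cH_t$ by running a fresh copy of the rule of Lemma~\ref{lem:sampling}, with parameter $m$, on the matrices $Q_t$. By Lemma~\ref{lem:valid}, applied to $V_t/\Delta$, the budget $D_t$ is valid.

Define the \emph{weight} of a sequence of subspaces as the sum of $1+\dim\cH$ over its maximal runs of equal subspaces $\cH$. Let $\Sigma_\Delta$ be the weight of $\cH_{t_0},\ldots,\cH_{t_\Delta}$. Bound each term of \eqref{eq:epoch} by Lemma~\ref{lem:cost}, after dividing all matrices by $\Delta$; note that $\rank(V_t-R_{t-1})\leq\ell+1$. Each run is involved in at most two terms, and so
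\begin{equation}\label{eq:hard}
\Gamma_\Delta\leq1024\,\big(\OPT_\ell(t_\Delta)+\Delta\,\Sigma_\Delta\big).
\end{equation}

\medskip\noindent\emph{Summing the costs.}
The epochs, the stages and the matrices $Q_t$ depend only on the stream. Combining \eqref{eq:easy}, \eqref{eq:hard} and Lemma~\ref{lem:sampling},
\begin{equation}\label{eq:total}
\Gamma\leq1024\Big(\sum_\Delta\OPT_\ell(t_\Delta)+320\sum_jw_jN_j\Big).
\end{equation}
Here the $N_j$ are independent geometric variables with success probabilities at least $1/32$. Stage $m$ of epoch $\Delta$ contributes $3p(m)$ of them, each with coefficient $w_j=m\Delta$, where $p(m)=\lceil\log_2(2+\ell/m)\rceil$.

Put $\Lambda=1+\log_2(2+\kappa)$. Since $r\lambda_{\ell+1}(n)\leq\OPT_k$ and $r\leq\ell$, we have $\theta_n\leq\OPT_k/r$. So every nonempty epoch has $\Delta<2\,\OPT_k/r$. Also, $\OPT_\ell(t_\Delta)\leq\min\{\OPT_k,\ell\Delta\}$. At most $1+\Lambda$ epochs have $\ell\Delta>\OPT_k$, and the values of $\ell\Delta$ in the others sum to at most $2\,\OPT_k$. Hence
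\begin{equation}\label{eq:first}
\sum_\Delta\OPT_\ell(t_\Delta)\leq(3+\Lambda)\,\OPT_k .
\end{equation}

We turn to the coefficients $w_j$, which come from epochs of the second kind. Summing geometric series in $\Delta$,
\begin{equation}\label{eq:layers}
\sum_\Delta\Delta\leq\frac{4\,\OPT_k}{r},\qquad
\sum_\Delta\Delta\,m_{t_\Delta}\leq\sum_{i>\ell}\ \sum_{\Delta<\lambda_i(n)/\eta}\Delta\leq\frac{2\,\OPT_k}{\eta}.
\end{equation}
We have $p(m)\leq\Lambda+\max\{0,\log_2(r/m)\}$, and $\log_2x\leq2\sqrt x$. The stages of epoch $\Delta$ are powers of two below $2m_{t_\Delta}$, so they satisfy
\[
\sum_mm\,p(m)\leq4\Lambda m_{t_\Delta}+2\sum_{m\leq r}\sqrt{rm}\leq4\Lambda m_{t_\Delta}+7r .
\]
Together with \eqref{eq:layers}, this gives
\begin{equation}\label{eq:weights}
\sum_jw_j\leq\Big(\frac{24\Lambda}{\eta}+84\Big)\OPT_k,\qquad
\bar w:=\max_jw_j\leq\frac{4\,\OPT_k}{\eta}.
\end{equation}
Since $\E N_j\leq32$ and $\Lambda=O(\ln(1+\kappa))$, the bound in expectation follows from \eqref{eq:total}, \eqref{eq:first}, \eqref{eq:weights} and Lemma~\ref{lem:reduction}.

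A geometric variable $N$ with success probability $q\geq1/32$ satisfies $\E e^{N/64}=q/(e^{-1/64}-1+q)\leq2$. By Jensen's inequality, $\E e^{aN/64}\leq2^a$ for $a\in[0,1]$. Take $a=w_j/\bar w$, multiply over $j$ and apply Markov's inequality. With probability at least $1-\delta$,
\[
\sum_jw_jN_j\leq64\Big(\sum_jw_j+\bar w\ln\frac1\delta\Big),
\]
which gives the bound in probability.

\medskip\noindent\emph{Memory and time.}
This algorithm stores $O(d^2)$ numbers. At each time, the rule of Lemma~\ref{lem:sampling} opens $O(\log(\ell+1))$ rounds and makes at most $32$ draws in expectation, so the expected time per vector is polynomial.

If $d>2\ell+1$, first apply the deterministic algorithm with $2\ell+1$ coordinates. It produces a stream $x'_t$ and an isometry $\Phi'$ with $\sum_t\|x_t-\Phi'x'_t\|^2\leq12\,\OPT_k$. By the triangle inequality in Frobenius norm, the offline rank-$k$ error of $(x'_t)$ is at most $(1+\sqrt{12})^2\OPT_k$. Now apply the randomized algorithm to $(x'_t)$ and compose the two decoders. By the triangle inequality again, only the constant $C$ changes, and the memory is $O(d\ell)$.
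\end{proof}

\section{Technical Results}\label{sec:technical}

The first lemma contains all the randomness of the algorithm.

\begin{lemma}\label{lem:sampling}
Let $I\succeq Q_1\succeq Q_2\succeq\dots\succeq0$ be a fixed finite sequence, revealed online. Let $\cF$ be a subspace of dimension $\ell$, let $m\geq1$ be an integer, and put $p=\lceil\log_2(2+\ell/m)\rceil$. There is a randomized online rule that chooses $\cH_t\subseteq\cF$, after seeing $Q_t$, so that at every time one of the following holds:
\begin{itemize}
\item[(a)] $\|v\|_{Q_t}\geq\|v\|/8$ for all $v$ in some $m$-dimensional subspace of $\cH_t$;
\item[(b)] $\|v\|_{Q_t}\leq\|v\|/2$ for all $v\in\cF\cap\cH_t^\perp$.
\end{itemize}
The weight of $(\cH_t)$ is at most $320\,m\sum_{j=1}^{3p}N_j$, where the $N_j\geq1$ are independent geometric variables with success probabilities at least $1/32$.
\end{lemma}

\begin{proof}
Let $s=64m$. The rule maintains a subspace $\cK$, initially $\cF$, and we write $A_t$ for the compression of $Q_t$ to the current $\cK$. To \emph{remove} eigenvectors of $A_t$ is to replace $\cK$ by their orthogonal complement in $\cK$. At the first time, and whenever a round ends, do the following.
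\begin{enumerate}
\item If fewer than $s$ eigenvalues of $A_t$ exceed $1/4$, remove the corresponding eigenvectors. Then use $\cH=\cF\cap\cK^\perp$ at this time and at all later times. Condition (b) holds from now on, because $Q_t$ decreases.
\item Otherwise, open a \emph{round}. Put $\Psi=\tr A_t^p$, and then remove the eigenvectors whose eigenvalue $a$ satisfies $a^p>\Psi/(2s)$. The round consists of the times $t'\geq t$ at which $\tr A_{t'}^p\geq\Psi/2$. It ends at the first time at which this fails, which may be $t$ itself.
\end{enumerate}
The rounds and the subspaces $\cK$ are deterministic.

It remains to choose $\cH$ during a nonempty round. Let $A$ be the compression at its first time, after the removal, and let $(a_i,f_i)$ be its eigenpairs. Then $\Psi/2\leq\tr A^p\leq\Psi$. So the numbers
\[
\pi_i=\frac{s\,a_i^p}{\tr A^p}
\]
lie in $[0,1]$ and sum to $s$. A \emph{draw} is the span of a random set of exactly $s$ of the $f_i$, in which $f_i$ is included with probability $\pi_i$. For example, partition $[0,s)$ into intervals of lengths $\pi_i$ and select those that meet $U+\mathbb Z$, with $U$ uniform on $[0,1)$. Make a draw at the start of the round. Whenever the current draw violates (a), replace it by independent draws from this same distribution until (a) holds.

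Let $B\preceq A$ be the compression at the last time of the round. It is not random. Since a round was opened, $\Psi\geq s4^{-p}$. Moreover $\tr B^p\geq\Psi/2$ and $2^p\geq2\ell/s$. By Lemma~\ref{lem:trace}, a draw $\cH$ satisfies
\[
\E\tr(P_\cH B)=\frac{s\tr(A^pB)}{\tr A^p}
\geq\frac s2\Big(\frac{\tr B^p}{\ell}\Big)^{1/p}
\geq\frac s8\Big(\frac{s}{2\ell}\Big)^{1/p}\geq\frac s{16}.
\]
As $0\leq\tr(P_\cH B)\leq s$, this trace is at least $s/32$ with probability at least $1/32$. The compression of $B$ to $\cH$ has $s$ eigenvalues, all in $[0,1]$. On this event, at least $s/64=m$ of them are at least $1/64$. Such a draw satisfies (a) at the last time of the round, and hence throughout the round. So the number of draws in round $j$ is at most the index $N_j$ of the first such draw. We set $N_j=1$ if round $j$ is empty or is never opened.

The first round has $\Psi\leq\ell$, the value of $\Psi$ at least halves from one round to the next, and every round has $\Psi\geq s4^{-p}$. So at most $\log_2(2\ell/s)+2p\leq3p$ rounds are opened, if any are. Each removes fewer than $2s$ dimensions. The subspace chosen in step~1 therefore adds at most $6ps+s\leq3s\sum_{j\leq3p}N_j$ to the weight. Each draw adds at most $s+1\leq2s$. The total is at most $5s\sum_{j\leq3p}N_j$.
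\end{proof}

The next two lemmas show that these subspaces give valid budgets, and bound the cost of using them. In both, $\cF$ is an $\ell$-dimensional subspace of $\R^d$ and $V\succeq\frac12P_\cF$.

\begin{lemma}\label{lem:valid}
Suppose that $\lambda_{\ell+1}(V)\leq1$ and that at most $\ell+m$ eigenvalues of $V$ exceed $\eta=2^{-11}$. If $\cH\subseteq\cF$ satisfies (a) or (b) of Lemma~\ref{lem:sampling} for $Q=(I+V)^{-1}$, then $V-256P_{\cF^\perp+\cH}$ has at most $\ell$ positive eigenvalues.
\end{lemma}

\begin{proof}
Write $P=P_{\cF^\perp+\cH}$. It suffices to find a subspace $\cZ\subseteq\cF^\perp+\cH$, of dimension at least $d-\ell$, on which $\|z\|_Q\geq\|z\|/16$. Indeed, let $0\neq z\in\cZ$ and $u=Qz$. Then $\|Pu\|\geq\langle u,z\rangle/\|z\|=\|z\|_Q^2/\|z\|\geq\|z\|_Q/16$, so
\[
u^\top Vu\leq u^\top(I+V)u=\|z\|_Q^2\leq256\,u^\top Pu .
\]
Thus $V-256P$ is nonpositive on $Q\cZ$, which has dimension at least $d-\ell$.

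Under (b), let $w$ range over the span of the last $d-\ell$ eigenvectors of $V$. Then $\|w\|_Q\geq\|w\|/\sqrt2$ and $w-Pw\in\cF\cap\cH^\perp$. Hence
\[
\|Pw\|_Q\geq\Big(\frac1{\sqrt2}-\frac12\Big)\|w\|\geq\frac{\|w\|}5\geq\frac{\|Pw\|}{5}.
\]
So the map $w\mapsto Pw$ is injective, and we take its image as $\cZ$.

Under (a), let $v$ range over the given $m$-dimensional subspace. Let $w$ range over the span $\cL$ of the eigenvectors of $V$ with eigenvalue at most $\eta$, so that $\dim\cL\geq d-\ell-m$. From $\frac12\|P_\cF w\|^2\leq w^\top Vw\leq\eta\|w\|^2$ we get $\|P_\cF w\|\leq\|w\|/32$. Applying this to $Qw\in\cL$ gives $|v^\top Qw|\leq\|v\|\|w\|/32$. Therefore
\[
\|v+w\|_Q^2\geq\frac{\|v\|^2}{64}-\frac{\|v\|\|w\|}{16}+\frac{\|w\|^2}2
\geq\frac{3\|v\|^2}{256}+\frac{\|w\|^2}4 .
\]
Since $Q\preceq I$, the vector $z=v+P_{\cF^\perp}w$ satisfies
\[
\|z\|_Q\geq\Big(\frac{\sqrt3}{16}-\frac1{32}\Big)\sqrt{\|v\|^2+\|w\|^2}
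\geq\frac{\sqrt{\|v\|^2+\|w\|^2}}{16}\geq\frac{\|z\|}{16}.
\]
So the map $(v,w)\mapsto z$ is injective, and we take its image as $\cZ$.
\end{proof}

\begin{lemma}\label{lem:cost}
Let $\cH\subseteq\cF$ have dimension $h$, and suppose that $0\preceq R\preceq256P_{\cF^\perp+\cH}$ and $R\preceq V$. Then
\[
\tr R\leq256h+1024\sum_{i>\ell}\lambda_i(V).
\]
Suppose also that $R'$ satisfies the same conditions for a subspace $\cH'\subseteq\cF$ of dimension $h'$, that $\rank(V-R)\leq\ell$, and that $\rank(V-R')\leq\ell+1$. Then
\[
\tr(R'-R)_+\leq256\,(2h+2h'+1).
\]
\end{lemma}

\begin{proof}
Averaging $V\succeq\frac12P_\cF$ and $V\succeq R$ shows that
\[
V\succeq\tfrac14P_{\cF\cap\cH^\perp}+\tfrac1{1024}R .
\]
The two terms on the right have orthogonal ranges, and the second has norm at most $1/4$. So $\lambda_{\ell-h+i}(V)\geq\lambda_i(R)/1024$ for $1\leq i\leq d-\ell+h$, and the remaining eigenvalues of $R$ vanish. Use this for $i>h$, and $\lambda_i(R)\leq256$ for $i\leq h$, to obtain the first claim.

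For the second, let $\cU=\cF\cap(\cH+\cH')^\perp$, which has dimension $u\geq\ell-h-h'$. The form $V$ is positive definite on $\cU$. So $V\cU$ has dimension $u$ and meets $\cU^\perp$ only at $0$. Both $R$ and $R'$ vanish on $\cU$, so the ranges of $V-R$ and $V-R'$ both contain $V\cU$. Their sum thus has dimension at most $2\ell+1-u$. The range of $R'-R$ lies in this sum and in $\cU^\perp$, so it meets $V\cU$ only at $0$. Hence
\[
\rank(R'-R)\leq2\ell+1-2u\leq2h+2h'+1 .
\]
It remains to note that $R'-R\preceq256I$.
\end{proof}

We end with two elementary facts about pairs of positive semidefinite matrices. The first is a form of the principle behind the Schur method of \citet{veen}: the rank needed to approximate a matrix within a given tolerance is an index of inertia.

\begin{lemma}\label{lem:min}
Let $A,B\succeq0$, and suppose that $A-B$ has at most $\ell$ positive eigenvalues. Then one can compute $N\succeq0$ with $N\preceq A$, $N\preceq B$ and $\rank(A-N)\leq\ell$.
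\end{lemma}

\begin{proof}
Restrict to the range of $A+B$. After multiplication on both sides by $(A+B)^{-1/2}$, the two matrices sum to the identity, so they commute. Hence $A=W\mathrm{diag}(a_i)W^\top$ and $B=W\mathrm{diag}(b_i)W^\top$, with $W$ invertible and $a_i,b_i\geq0$. By Sylvester's law of inertia, $a_i>b_i$ for at most $\ell$ indices. Take $N=W\mathrm{diag}(\min\{a_i,b_i\})W^\top$.
\end{proof}

The second replaces the inequality $A^p\succeq B^p$, which does not follow from $A\succeq B\succeq0$ when $p>1$. Its factor $\ell^{-1/p}$ is the reason for taking $p$ logarithmic in Lemma~\ref{lem:sampling}.

\begin{lemma}\label{lem:trace}
Let $A\succeq B\succeq0$ act on a space of dimension at most $\ell$, and let $p\geq1$. Then
\[
\tr(A^pB)\geq\tr B^{p+1}\geq\Big(\frac{\tr B^p}{\ell}\Big)^{1/p}\tr B^p .
\]
\end{lemma}

\begin{proof}
Let $(v_i)$ be an orthonormal eigenbasis of $B$, with eigenvalues $b_i$. Jensen's inequality gives $v_i^\top A^pv_i\geq(v_i^\top Av_i)^p\geq b_i^p$. Multiplying by $b_i$ and summing proves the first inequality. The second is the power mean inequality for the $b_i$.
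\end{proof}

\section{Conclusions}

Committing to $k$-dimensional codes online costs a factor $\Theta(\log k)$ in squared error, whether the decoder is an isometry or an arbitrary linear map. The constant in our randomized upper bound is very large, and we have not tried to reduce it. We do not know whether the optimal ratio is $(1+o(1))\ln k$, as it is for paging.

\end{document}
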